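# The Price of an Idle Arm: A Sharp Budget Threshold for Restless Bandits with Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In restless multi-armed bandits with preference feedback (Pref-RMAB), a decision maker activates $B$ of $N$ Markovian arms and sees only duels between arms that are active together. The budget therefore limits what can be learned as well as what can be earned. We determine how the regret against the optimal policy depends on the budget when any two transition laws of an arm overlap by at least $p\in(0,1)$. Square-root regret is attainable if and only if $2B\ge N+2$. Above this threshold, and for small $p$, the minimax regret is $\tilde\Theta(p^{-(N-B+1)/2}\sqrt T)$, so every idle arm multiplies it by $p^{-1/2}$. Hence preferences can be exponentially worse than scalar rewards even when both give $\sqrt T$ regret. The exponential factor disappears when $N-B+1\le pN/4$. The upper bounds are attained with one duel per epoch by a self-referenced online preference learning (SOPL) algorithm, whose analysis rests on an inequality for the middle order statistics of independent arms.

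## 1 Introduction

A restless multi-armed bandit (RMAB) (Whittle, 1988) consists of $N$ controlled Markov chains, of which a decision maker (DM) activates $B$ at each epoch. Learning algorithms for RMAB usually assume that activated arms report their rewards. Xiong et al. (2025) introduced Pref-RMAB, in which the DM sees only Bradley–Terry comparisons between activated arms. Their algorithm, DOPL, measures each arm and state against a fixed reference, and fills in missing comparisons by passing through an intermediate arm.

The budget has a second role in this model. Two arms can be compared only while both are active, and an arm can never be compared with itself in another state. Yet a policy is judged by the states to which it leads, so the DM must compare rewards earned at different times. Inference through intermediate arms can do this only if the active sets link up. This suggests the following question.

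> *How many arms can be left idle before duels among the active arms stop being a substitute for rewards?*

Let $k=N-B$ be the number of idle arms, and let $p$ be the single-arm overlap of Assumption 1. Our answer is summarized below.

| Idle arms | Minimax regret |
|---|---|
| $k+1\le pN/4$ | $\tilde O\big((B^{3/2}+1/p)\,N\lvert\mathcal S\rvert\sqrt T\big)$ |
| $k+1\le N/2$ | $\tilde O\big(p^{-(k+1)/2}\sqrt T\big)$, tight in $p$ and $T$ for small $p$ |
| $k+1>N/2$ | $\tilde\Theta(T^{2/3})$ |

In the last two rows, $N$ and the state space $\mathcal S$ are fixed.

*First*, we show that when $2B\ge N+2$, the randomness of the arms links the active sets under every policy. Changing the state of one arm leaves another arm that is active, in the same state, before and after the change. We turn this observation into an inequality that bounds estimation errors across epochs by estimation errors within epochs.

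*Second*, we design SOPL, which uses the DM's own history as its reference. Above the threshold it achieves $\tilde O(\sqrt T)$ regret against the exact optimal policy, with unknown transitions, one duel per epoch and no forced exploration.

*Third*, we prove that both the exponent $(k+1)/2$ and the threshold are exact. The lower bounds hold even if the transitions are known and all active pairs duel. To our knowledge, these are the first results that relate the budget to the learnability of Pref-RMAB. Related work is discussed in Appendix A.

## 2 Preliminaries and Problem Formulation

**Notation.** An *item* is a pair $(n,s)\in\mathcal I=[N]\times\mathcal S$, and $d=N|\mathcal S|$. For a function $f$ on items, a joint state $x\in\mathcal S^N$ and a set $A$ of arms, write $f(x,A)=\sum_{n\in A}f(n,x_n)$. The logistic function is $\sigma$. The letter $C$ denotes an absolute constant that may change between occurrences.

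### 2.1 Restless Multi-Armed Bandits

Arm $n$ has a transition kernel $P_n(\cdot|s,a)$, where $a=1$ means active and $a=0$ means idle. The reward function is $r:\mathcal I\to[0,1]$. At epoch $t$ the DM observes the joint state $x_t$, activates a set $A_t$ of exactly $B$ arms and earns $r(x_t,A_t)$. The arms then move independently. Throughout, $2\le B<N$ and $k=N-B$.

**Assumption 1.** For a known $p\in(0,1)$, every arm $n$ and all $(s,a),(s',a')$ satisfy
$$\sum_{z\in\mathcal S}\min\{P_n(z|s,a),P_n(z|s',a')\}\ge p .$$

This quantifies the single-arm condition that Akbarzadeh and Mahajan (2022) and Xiong et al. (2025) give as sufficient for their ergodicity assumption. It bounds their joint ergodicity coefficient by $1-p^N$.

**Proposition 1.** *For every $q:\mathcal I\to[0,1]$ and every $P$ satisfying Assumption 1, the optimal average reward $J(q,P)$ is independent of the initial state and continuous in $P$. There is a function $h$ with*
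$$J(q,P)+h(x)=\max_{|A|=B}\{q(x,A)+Ph(x,A)\},\qquad |h(x)-h(x')|\le \frac{|\{n:x_n\ne x_n'\}|}{p}. \tag{1}$$

### 2.2 Preference Feedback

Rewards are never observed. At each epoch the DM may duel any pairs of active items, each pair at most once. Item $i$ beats item $i'$ with probability $\sigma(r(i)-r(i'))$, independently across duels (Bradley and Terry, 1952).

### 2.3 Online Setting and Learning Regret

The DM knows the horizon $T\ge2$ but neither $r$ nor $P$. Its regret is
$$Reg(T)=T\,J(r,P)-\mathbb E\sum_{t=1}^T r(x_t,A_t).$$
By (1), the benchmark is within $N/p$ of the optimal $T$-step reward. The minimax regret $\mathcal R(T)$ is the infimum over algorithms of the worst regret over instances with given $N,B,\mathcal S,p$.

Let $\mathcal F_t$ contain the history through the duels of epoch $t$, but not $x_{t+1}$. For $t\ge2$, the coordinates of $x_t$ are independent given $\mathcal F_{t-1}$.

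## 3 Self-Referenced Online Preference Learning for Pref-RMAB

SOPL runs in $K=\lceil T/H\rceil$ episodes of length $H=\lceil\sqrt T\rceil$, the last possibly shorter. Episode $j$ begins after epoch $t_j=(j-1)H$, and its policy depends only on $\mathcal F_{t_j}$.

> **Algorithm 1: SOPL with exploration rate $\gamma\in[0,1]$.** For $j=1,\dots,K$:
> 1. Form the confidence sets $\mathcal P^j$ and $\mathcal Q^j$.
> 2. Choose a model $(q_j,\tilde P^j)$ by (3), and solve (1) for it.
> 3. At each epoch, with probability $\gamma$ activate a uniformly random $B$-set. Otherwise activate a maximizer in (1).
> 4. At each epoch, duel one uniformly random pair of active arms.

### 3.1 Confidence Sets for the Transitions

Let $Z_n^j(s,a)$ count the visits of arm $n$ to $(s,a)$ at epochs $t<t_j$. Let $\hat P_n^j$ be the corresponding empirical kernel, chosen arbitrarily where the count is zero. Put $\ell=\ln(2dT)$. The set $\mathcal P^j$ consists of all kernels that satisfy Assumption 1 and
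$$\|\tilde P_n(\cdot|s,a)-\hat P^j_n(\cdot|s,a)\|_1\le\delta_n^j(s,a):=\sqrt{\frac{6|\mathcal S|\ell}{\max\{1,Z_n^j(s,a)\}}}\qquad\text{for all }n,s,a .$$

**Lemma 1.** *With probability at least $1-1/T$, we have $P\in\mathcal P^j$ for all $j$.*

### 3.2 Online Preference Learning

**Step 1: Estimation within epochs.** Let $(i_t,i_t')$ be the items dueled at epoch $t$, and let $y_t$ indicate that $i_t$ wins. Set $\mathcal G=\{0,1/T,\dots,1\}^{\mathcal I}$ and $\iota=\ln(2T|\mathcal G|)$, so that $d\le\iota\le2d\ell$. Define
$$\mathcal L_j(q)=\sum_{t\le t_j}\big(y_t-\sigma(q(i_t)-q(i_t'))\big)^2,\qquad \mathcal Q^j=\{q\in\mathcal G:\mathcal L_j(q)\le\min_{\mathcal G}\mathcal L_j+17\iota\}.$$
For a function $f$ on items, which will be an estimation error, put
$$\mathcal E_t(f)=\mathbb E\big[(f(i_t)-f(i_t'))^2\,\big|\,\mathcal F_{t-1}\big],\qquad \phi_t(f)=\mathbb E[f(x_t,A_t)\,|\,\mathcal F_{t-1}].$$
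Let $r^\circ$ be obtained by rounding $r$ to the grid $\mathcal G$.

**Lemma 2.** *With probability at least $1-1/T$, for all $j$ we have $r^\circ\in\mathcal Q^j$, and every $q\in\mathcal Q^j$ satisfies $\sum_{t\le t_j}\mathcal E_t(q-r)\le2500\,\iota$.*

**Step 2: Inference across epochs.** Duels control $\mathcal E_t$, whereas regret depends on how $\phi_t$ varies with $t$. The next lemma connects the two. Define
$$\Gamma_k=\begin{cases}1,& pN\ge4(k+1),\\ (2/p)^{(k+1)/2},&\text{otherwise.}\end{cases}$$

**Lemma 3.** *Let $k\ge0$ be any integer with $N\ge2k+2$. Let $\lambda,\lambda'$ be product laws on $\mathcal S^N$ whose $n$-th marginals overlap by at least $p$ for every $n$. Given $f:\mathcal I\to\mathbb R$, sort the values $f(n,x_n)$ as $Y_{(1)}\le\dots\le Y_{(N)}$. There is a number $\mu$ such that, under each of $\lambda$ and $\lambda'$,*
$$\big\|\operatorname{dist}\big(\mu,[Y_{(k+1)},Y_{(N-k)}]\big)\big\|_{L^2}\le5\,\Gamma_k\,\|Y_{(N-k)}-Y_{(k+1)}\|_{L^2}.$$

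The values of any $N-k$ arms span the interval in Lemma 3. The lemma therefore applies however the active arms are chosen.

**Lemma 4.** *Along every history, for all $t,u\ge2$ and all $f$,*
$$|\phi_t(f)-\phi_u(f)|\le\Lambda\Big(\sqrt{\mathcal E_t(f)}+\sqrt{\mathcal E_u(f)}\Big). \tag{2}$$
*If $2B\ge N+2$, one may take $\Lambda=6B^{3/2}\Gamma_k$. If $\gamma>0$, one may take $\Lambda=6B\sqrt{2N/(p\gamma)}$ at every budget.*

### 3.3 Self-Referenced Policy

Duels cannot detect a constant shift of the rewards, so optimism needs a reference. SOPL uses the average reward of its own past:
$$\operatorname{ref}_j(q)=\frac1{t_j}\sum_{t\le t_j}q(x_t,A_t),\qquad (q_j,\tilde P^j)\in\arg\max_{q\in\mathcal Q^j,\ \tilde P\in\mathcal P^j}\big\{J(q,\tilde P)-\operatorname{ref}_j(q)\big\}. \tag{3}$$
If $j=1$ or $\mathcal P^j$ is empty, it uses any model satisfying Assumption 1.

**Remark 1.** The DM cannot duel against its past. Lemma 4 makes such duels unnecessary, and no particular item has to be activated often.

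## 4 Theoretical Guarantee

**Theorem 1 (Upper bounds).**

*(a) If $2B\ge N+2$, then SOPL with $\gamma=0$ satisfies*
$$Reg(T)\le C\Big(B^{3/2}\,\Gamma_{N-B}+\frac1p\Big)N|\mathcal S|\sqrt T\,\ln(2N|\mathcal S|T).$$

*(b) At every budget, SOPL with $\gamma=T^{-1/3}$ has regret $\tilde O(T^{2/3})$, with a coefficient polynomial in $N$, $|\mathcal S|$ and $1/p$.*

The remaining results assume $|\mathcal S|\ge C_0N^6$, where $C_0$ is an absolute constant. The lower bounds hold even if the DM knows $P$ and duels every active pair.

**Theorem 2 (The price of an idle arm).** *If $2B\ge N+2$ and $p\le N^{-12}$, then for all sufficiently large $T$,*
$$\mathcal R(T)\ge(N^{12}p)^{-(N-B+1)/2}\sqrt T .$$

**Theorem 3 (The threshold is exact).** *If $2B\le N+1$, then for every $p\in(0,1)$ there is $c=c(N,B,p)>0$ such that $\mathcal R(T)\ge c\,T^{2/3}$ for all sufficiently large $T$.*

**Corollary 1.** *Regret $\tilde O(\sqrt T)$ is attainable if and only if $2B\ge N+2$. In that case, for $p\le N^{-12}$ and large $T$,*
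$$\mathcal R(T)=\tilde\Theta\big(p^{-(N-B+1)/2}\sqrt T\big),$$
*where the hidden factors depend only on $N$, $|\mathcal S|$ and $\ln T$.*

The corollary follows from the three theorems, since $k\ge1$ gives $1/p\le(2/p)^{(k+1)/2}$.

**Remark 2 (Comparison with scalar rewards).** Suppose the rewards of active arms are observed with bounded noise. Ordinary per-item optimism then turns $Term_1$ below into the usual sum of widths $\tilde O(\sqrt{dBT})$. With Lemma 7, this gives regret $\tilde O(N|\mathcal S|\sqrt T/p)$ at every budget. Now take $B=3N/4$, $p=N^{-13}$ and $|\mathcal S|=\Theta(N^6)$. Scalar rewards give $\tilde O(\mathrm{poly}(N)\sqrt T)$, while preferences force at least $N^{N/8}\sqrt T$.

**Remark 3 (Comparison with DOPL).** Xiong et al. (2025) state an $\tilde O(\sqrt T)$ bound without a condition on the budget. They define regret against the optimal policy, and substitute an offline index policy in a footnote. Theorem 3 rules out such a bound against the optimal policy when $2B\le N+1$, however small the positive bound on the ergodicity coefficient. Their estimate of the preference error replaces the number of duels with the reference by the number of visits, and these can differ greatly. Above the threshold, Theorem 1(a) covers both benchmarks and uses one duel per epoch instead of $B-1$.

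**Proof Sketch.** For Theorem 1, write $f_j=q_j-r$ and let $\mathcal T_j$ be the set of epochs in episode $j$.

**Lemma 5.** *On the events of Lemmas 1 and 2, the sum $\sum_t\big(J(r,P)-r(x_t,A_t)\big)$ is at most*
$$B(H+1)+\underbrace{\sum_{j\ge2}\sum_{t\in\mathcal T_j}\big(f_j(x_t,A_t)-\operatorname{ref}_j(f_j)\big)}_{Term_1}+\underbrace{\sum_{j\ge2}\sum_{t\in\mathcal T_j}\big(J(q_j,\tilde P^j)-q_j(x_t,A_t)\big)}_{Term_2}.$$

**Bounding $Term_1$.** This term compares the present estimation error with its average over the past, which is what (2) controls.

**Lemma 6.** *On the event of Lemma 2, and outside a further event of probability at most $2/T$, we have $Term_1\le C\Lambda d\ell\sqrt T$.*

**Bounding $Term_2$.** This term accounts for the unknown transitions. Let $X$ be the number of epochs in which SOPL draws a random set.

**Lemma 7.** *On the event of Lemma 1, and outside a further event of probability at most $1/T$, we have $Term_2\le Cd\ell\sqrt T/p+2NX/p$.*

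**The lower bounds.** We mark some items and shift their rewards by a small unknown amount. The shift is visible only in *mixed* epochs, when marked and unmarked items are active together. We then build arms for which mixing is costly, while two good policies use marked items at different rates. Above the threshold, good policies mix only when $k+1$ arms are disturbed at about the same time. Below it, they need never mix. Appendix D gives the details.

## 5 Conclusion

The budget of a Pref-RMAB decides whether duels can replace rewards. With few idle arms they do so at polynomial cost. With more idle arms the rate remains $\sqrt T$, but each idle arm can multiply its coefficient by $p^{-1/2}$. The square-root rate is lost exactly when fewer than $N/2+1$ arms are active.

### Limitations

Our results are statistical. SOPL plans in the joint MDP, so it is not computationally efficient, and it needs $p$. The lower bounds concern the optimal policy and use kernels with many zero entries. They do not settle index-policy benchmarks or kernels bounded away from zero. We have not optimized polynomial factors, and the sharp coefficient for $N^{-12}<p<4(k+1)/N$ remains open.

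## Appendix A: Related Work

**Dueling Bandits and Partial Monitoring.** Without states, comparisons inside the played set cause no loss of rate. Gajane and Urvoy (2015) show this for pairs, and Saha and Gopalan (2019) obtain logarithmic instance-dependent regret for larger sets. Cesa-Bianchi and Papini (2026) study adversarial subsets with winner feedback. The distinction between $\sqrt T$ and $T^{2/3}$ comes from partial monitoring (Bartók et al., 2014; Kirschner et al., 2023), as does the two-point argument in Lemma 8. Our task is to determine which information structures independent ergodic arms can produce at each budget.

**Reinforcement Learning from Human Feedback.** Subtracting a reference value from an optimistic objective is an established device, used for example by Chen et al. (2025). Li and Yan (2025) let the reference follow the learner. In those models the learner can request a comparison with the reference. In Pref-RMAB it cannot, and Lemma 4 supplies the missing link.

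**Restless Multi-Armed Bandits.** The closest work is Xiong et al. (2025), to whom the model and the use of indirect preference inference in it are due. Akbarzadeh and Mahajan (2022) obtain polynomial dependence on $N$ against the Whittle index policy when rewards are known. Our treatment of transitions follows Jaksch et al. (2010). The least-squares sets and the determinant argument follow Russo and Van Roy (2013) and Abbasi-Yadkori et al. (2011). Resampling one coordinate at a time, as in Lemma 3, is in the spirit of Efron and Stein (1981).

## Appendix B: Proofs of the Results in Sections 2 and 3

### B.1 Proof of Proposition 1

Suppose $V$ changes by at most $1/p$ when one coordinate changes. Let $x,x'$ differ only in arm $n$, and apply the same action at both. The rewards differ by at most 1. The next states can be coupled so that all other arms agree and arm $n$ agrees with probability at least $p$. So the discounted Bellman update of $V$ changes by at most $1+(1-p)/p=1/p$.

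Every discounted optimal value function therefore has this Lipschitz property. Subtract its value at a fixed state, and let the discount factor tend to 1 along a convergent subsequence. This gives (1). Telescoping (1) shows that its constant is the optimal average reward from every state. The normalized solutions are uniformly bounded and their limits solve the limiting equation, so $J$ is continuous in $P$. ∎

### B.2 Proof of Lemma 1

The empirical law of $z$ independent samples on $\mathcal S$ has $\ell_1$ error at least $\delta$ with probability at most $2^{|\mathcal S|}e^{-z\delta^2/2}$ (Weissman et al., 2003). For our width this is at most $(2dT)^{-2}$. Take a union bound over the $2d$ triples $(n,s,a)$ and over $1\le z\le T$. For $z=0$ the width exceeds 2. ∎

### B.3 Proof of Lemma 2

Fix $q\in\mathcal G$. Let $\xi_t$ be its loss at epoch $t$ minus that of $r$, and put
$$v_t=\mathbb E\big[\big(\sigma(q(i_t)-q(i'_t))-\sigma(r(i_t)-r(i'_t))\big)^2\,\big|\,\mathcal F_{t-1}\big].$$
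Then $|\xi_t|\le1$. Given $\mathcal F_{t-1}$, its mean is $v_t$ and its second moment is at most $4v_t$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E[e^{\pm\xi_t/8}|\mathcal F_{t-1}]\le\exp(\pm v_t/8+v_t/16).$$
Apply the maximal inequality for nonnegative supermartingales and a union bound. With probability at least $1-1/T$, for all $q$ and $j$,
$$\tfrac12\sum_{t\le t_j}v_t-8\iota\le\mathcal L_j(q)-\mathcal L_j(r)\le\tfrac32\sum_{t\le t_j}v_t+8\iota .$$

For $q=r^\circ$ we have $v_t\le(4T)^{-2}$, so $\mathcal L_j(r^\circ)-\mathcal L_j(r)\le9\iota$. Also $\min_{\mathcal G}\mathcal L_j-\mathcal L_j(r)\ge-8\iota$. Hence $r^\circ\in\mathcal Q^j$.

Every $q\in\mathcal Q^j$ has $\mathcal L_j(q)-\mathcal L_j(r)\le26\iota$, so $\sum_{t\le t_j}v_t\le68\iota$. Finally, $\sigma'\ge1/6$ on $[-1,1]$, so $\mathcal E_t(q-r)\le36v_t$. ∎

### B.4 Proof of Lemma 3

Write $Y_n=f(n,x_n)$ and $w=Y_{(N-k)}-Y_{(k+1)}$. The measure $\min\{\lambda_n,\lambda_n'\}$ has mass at least $p$. Let $\mu_n$ be a median of $Y_n$ under its normalization, and let $\mu$ be a median of $\mu_1,\dots,\mu_N$.

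Choose a set $G$ of $\lceil N/2\rceil\ge k+1$ arms with $\mu_n\le\mu$. Under both laws,
$$\Pr(Y_n\le\mu)\ge p/2\qquad\text{for every }n\in G.$$
We will show that, under either law,
$$\|(Y_{(k+1)}-\mu)_+\|_{L^2}\le3.5\,\Gamma_k\|w\|_{L^2}. \tag{4}$$
The same argument for $-f$ and $-\mu$ bounds $(\mu-Y_{(N-k)})_+$. These two variables have disjoint supports and sum to the distance in the lemma. Since $3.5\sqrt2<5$, the lemma follows from (4).

*Case $pN<4(k+1)$.* Draw $x^{(0)}$ from the law in question, and choose distinct arms $n_1,\dots,n_{k+1}\in G$. Obtain $x^{(i)}$ from $x^{(i-1)}$ by independently redrawing arm $n_i$ from its marginal conditioned on $Y_{n_i}\le\mu$. The law of $x^{(i)}$ has density at most $(2/p)^i$ with respect to the original law.

Changing one value moves each order statistic by at most one rank. Since $k+2\le N-k$,
$$Y_{(k+1)}(x^{(i-1)})\le Y_{(k+2)}(x^{(i)})\le Y_{(k+1)}(x^{(i)})+w(x^{(i)}).$$
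Moreover $Y_{(k+1)}(x^{(k+1)})\le\mu$. Therefore
$$(Y_{(k+1)}(x^{(0)})-\mu)_+\le\sum_{i=1}^{k+1}w(x^{(i)}).$$
The $L^2$ norm of the right side is at most $\sum_{i=1}^{k+1}(2/p)^{i/2}\|w\|_{L^2}\le3.5\,(2/p)^{(k+1)/2}\|w\|_{L^2}$.

*Case $pN\ge4(k+1)$.* Let $F$ be the event that at least $k+1$ arms of $G$ have $Y_n\le\mu$. The number of such arms dominates a binomial variable with mean at least $k+1$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Thus $\Pr(F)\ge1/2$.

At least $2k+2$ arms lie outside $G$. Let $Z$ be the $(k+1)$-th largest of their values. It is independent of $F$ and satisfies $Y_{(k+1)}\le Z\le Y_{(N-k)}$. On $F$ we have $w\ge(Z-\mu)_+$. Hence
$$\mathbb Ew^2\ge\tfrac12\,\mathbb E(Z-\mu)_+^2\ge\tfrac12\,\mathbb E(Y_{(k+1)}-\mu)_+^2 .\qquad∎$$

### B.5 Proof of Lemma 4

Consider $b\ge2$ numbers $z_i$ with mean $\bar z$ and range $R$. The mean squared difference of a uniformly random pair is
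$$\frac2{b-1}\sum_i(z_i-\bar z)^2\ge\frac{R^2}{b-1}. \tag{5}$$
Fix a history. The conditional laws of $x_t$ given $\mathcal F_{t-1}$ and of $x_u$ given $\mathcal F_{u-1}$ are product laws with marginal overlaps at least $p$.

Suppose $2B\ge N+2$, which is equivalent to $N\ge2k+2$. Take $\mu$ from Lemma 3, and let $R$ be the range of $f$ on the active items at epoch $t$. Only $k$ arms are omitted, so the interval spanned by the active values contains $[Y_{(k+1)},Y_{(N-k)}]$. It also contains their average. Thus $w\le R$ and
$$|f(x_t,A_t)/B-\mu|\le R+\operatorname{dist}(\mu,[Y_{(k+1)},Y_{(N-k)}]).$$
Integrate against the conditional law, holding $\mu$ fixed. Lemma 3 and (5) give
$$|\phi_t(f)/B-\mu|\le6\Gamma_k\|R\|_{L^2}\le6\Gamma_k\sqrt{B\,\mathcal E_t(f)} .$$
The same bound holds at epoch $u$ with the same $\mu$, which proves (2).

If $\gamma>0$, apply Lemma 3 with $0$ in place of $k$. Now $w$ is the range over all $N$ arms, and $|\phi_t(f)/B-\mu|\le6\sqrt{2/p}\,\|w\|_{L^2}$. With probability $\gamma$ the dueled pair is uniform among all arms. So (5) gives $\mathcal E_t(f)\ge\gamma\|w\|_{L^2}^2/N$, and (2) follows as before. ∎

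## Appendix C: Proof of Theorem 1

The exceptional events of Lemmas 1, 2, 6 and 7 have total probability at most $5/T$. They contribute at most $5B$ to the regret. Since $\mathbb EX=\gamma T$, Lemmas 5–7 give
$$Reg(T)\le C(\Lambda+1/p)\,d\ell\sqrt T+2\gamma NT/p .$$
The two values of $\Lambda$ in Lemma 4 give parts (a) and (b).

### C.1 Proof of Lemma 5

The first episode costs at most $BH$. For $j\ge2$, the pair $(r^\circ,P)$ is feasible in (3). Replacing $r^\circ$ by $r$ changes each of $J$ and $\operatorname{ref}_j$ by at most $B/(2T)$. Therefore
$$J(r,P)\le J(q_j,\tilde P^j)-\operatorname{ref}_j(f_j)+B/T.$$
Subtract $r(x_t,A_t)=q_j(x_t,A_t)-f_j(x_t,A_t)$ and sum over epochs. ∎

### C.2 Proof of Lemma 6

By Azuma–Hoeffding and a union bound, with probability at least $1-1/T$,
$$\Big|\sum_{u\le t}\big(f(x_u,A_u)-\phi_u(f)\big)\Big|\le2B\sqrt{t\iota}\qquad\text{for all }t\le T\text{ and }f\in\mathcal G-r. \tag{6}$$
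Each $f_j$ is $\mathcal F_{t_j}$-measurable. So, with probability at least $1-1/T$, we also have
$$\sum_{j\ge2}\sum_{t\in\mathcal T_j}\big(f_j(x_t,A_t)-\phi_t(f_j)\big)\le2B\sqrt{T\iota}.$$

Fix $t\in\mathcal T_j$ with $j\ge2$. Average (2) over $u\le t_j$, using the trivial bound $2B$ for $u=1$. Then (6), Lemma 2 and Cauchy–Schwarz give
$$\phi_t(f_j)-\operatorname{ref}_j(f_j)\le\Lambda\sqrt{\mathcal E_t(f_j)}+(50\Lambda+4B)\sqrt{\iota/t_j}.$$
We have $\sum_{j\ge2}H/\sqrt{t_j}\le2\sqrt T$ and $\Lambda\ge B$. It remains to prove
$$\sum_{j\ge2}\sum_{t\in\mathcal T_j}\sqrt{\mathcal E_t(f_j)}\le Cd\ell\sqrt T. \tag{7}$$

Write $\mathcal E_t(f)=f^\top\mathbf L_tf$, where $\mathbf L_t$ is positive semidefinite with trace 2. Put $t_{K+1}=T$, $\mathbf V_j=\mathbf I+\sum_{t\le t_j}\mathbf L_t$ and $\beta_j=\det\mathbf V_{j+1}/\det\mathbf V_j$. Then
$$\sum_j\ln\beta_j\le d\ln(1+2T/d)\le d\ell,\qquad f_j^\top\mathbf V_jf_j\le d+2500\iota\le2501\iota .$$
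The eigenvalues of $\mathbf V_j^{-1/2}\mathbf V_{j+1}\mathbf V_j^{-1/2}$ are at least 1 and have product $\beta_j$. Hence $\mathbf V_{j+1}\preceq\beta_j\mathbf V_j$, and
$$\sum_{t\in\mathcal T_j}\mathcal E_t(f_j)\le2501\,\iota\,(\beta_j-1).$$

If $\beta_j\le2$, then $\beta_j-1\le2\ln\beta_j$. By Cauchy–Schwarz, these episodes contribute at most $\sqrt{5002\,T\iota d\ell}$ to (7). There are at most $2d\ell$ other episodes, and each contributes at most $2H$. Since $\iota\le2d\ell$, this proves (7). ∎

### C.3 Proof of Lemma 7

Let $h_j$ solve (1) for $(q_j,\tilde P^j)$. Its span is at most $N/p$. A random action therefore falls short of the maximum in (1) by at most $B+N/p\le2N/p$. So $Term_2$ is at most $2NX/p$ plus the sum, over $j\ge2$ and $t\in\mathcal T_j$, of
$$(\tilde P^j-P)h_j(x_t,A_t)+\big[Ph_j(x_t,A_t)-h_j(x_{t+1})\big]+\big[h_j(x_{t+1})-h_j(x_t)\big].$$
The last terms telescope to at most $KN/p$. The middle terms are martingale differences bounded by $N/p$. Their sum is at most $(N/p)\sqrt{2T\ln T}$ with probability at least $1-1/T$.

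Couple the two kernels arm by arm. By (1), the first term is at most
$$\frac1p\sum_n\min\{1,\delta_n^j(x_{t,n},\mathbf 1\{n\in A_t\})\}.$$
At the $i$-th visit of arm $n$ to $(s,a)$, we have $Z_n^j(s,a)\ge i-H-1$. If there are $z$ such visits in total, their truncated widths sum to at most $H+1+2\sqrt{6|\mathcal S|\ell z}$. Each arm has $2|\mathcal S|$ pairs and $T$ visits in all. By Cauchy–Schwarz, the first terms sum to at most $Cd\sqrt{\ell T}/p$. ∎

## Appendix D: Proofs of Theorems 2 and 3

### D.1 From Penalties to Regret

In both constructions, at every transition each arm is independently *reset* to a state $\bot$ with probability $p$. Otherwise it moves deterministically. Assumption 1 therefore holds. All arms start at $\bot$, and any surplus states lead to $\bot$ and are never visited.

We specify penalties $c_n(s,a)\in\{0,1\}$ and a set $U$ of marked items. Over $T$ epochs, let $\mathrm{Pen}$ be the total penalty and $\mathrm{Mark}$ the number of activations of marked items. Let $\mathrm{Mix}$ be the number of epochs in which both a marked and an unmarked item are active.

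**Lemma 8.** *Suppose that the following hold for some $\kappa,\Delta>0$ and $\epsilon\ge0$.*

1. *Every policy satisfies $\mathbb E\,\mathrm{Mix}\le\kappa(\mathbb E\,\mathrm{Pen}+1)$ at every horizon.*
2. *Two policies $\pi^\pm$ each satisfy $\limsup_T\mathbb E\,\mathrm{Pen}/T\le\epsilon$. Moreover $u^+-u^-\ge\Delta B$, where $u^+=\liminf_T\mathbb E^{\pi^+}\mathrm{Mark}/T$ and $u^-=\limsup_T\mathbb E^{\pi^-}\mathrm{Mark}/T$.*

*If $\epsilon=0$, then $\mathcal R(T)=\Omega(T^{2/3})$. If $\epsilon>0$, then $\mathcal R(T)\ge\frac{\Delta^2}4\sqrt{T/(\kappa\epsilon)}$ for all large $T$.*

*Proof.* We first convert penalties into rewards for active arms by potential shaping (Ng et al., 1999). The idle chain of arm $n$ has one recurrent class. Its Poisson equation gives a function $\psi_n$ and a constant $b_n$ such that
$$\rho_n(s,a):=-c_n(s,a)+P_n\psi_n(s,a)-\psi_n(s)-b_n$$
vanishes for $a=0$. For small $\eta,\theta>0$, define rewards in $[0,1]$ by
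$$r^\pm(n,s)=\tfrac12+\eta\,\rho_n(s,1)\pm\tfrac\theta B\,\mathbf 1\{(n,s)\in U\}.$$
Let $\Psi=\sum_n\operatorname{span}(\psi_n)$. By telescoping, the expected total reward of any policy is within $\eta\Psi$ of
$$T\Big(\tfrac B2-\eta\sum_nb_n\Big)-\eta\,\mathbb E\,\mathrm{Pen}\pm\tfrac\theta B\,\mathbb E\,\mathrm{Mark}.$$

Fix an algorithm. Let $\mathbb P^\pm$ be its laws and $R^\pm$ its regrets under $r^\pm$. We bound each optimal average reward from below by that of $\pi^\pm$. Since $0\le\mathrm{Mark}\le BT$,
$$R^++R^-\ge\eta\,\mathbb E^+\mathrm{Pen}+\theta T\big(\Delta-\mathrm{TV}(\mathbb P^+,\mathbb P^-)\big)-2\eta(\epsilon T+\Psi).$$

Only duels between a marked and an unmarked item distinguish the two instances. A mixed epoch has at most $B^2/4$ of them. Their logits differ by $2\theta/B$ and $\sigma'\le1/4$, so each has divergence at most $\theta^2/(2B^2)$. With $M=\mathbb E^+\mathrm{Mix}$, the chain rule and Pinsker's inequality give $\mathrm{TV}\le\theta\sqrt M/4$.

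Under $r^+$ the algorithm is a randomized history-dependent policy, so condition 1 applies to it. Therefore
$$\begin{aligned}R^++R^-&\ge\frac{\eta M}\kappa-\frac{\theta^2T\sqrt M}4+\theta T\Delta-2\eta(\epsilon T+\Psi+1)\\&\ge\theta T\Delta-\frac{\kappa\theta^4T^2}{64\eta}-2\eta(\epsilon T+\Psi+1),\end{aligned}$$
where the second line minimizes over $M$. Taking $\theta=2(\eta\Delta/(\kappa T))^{1/3}$ gives
$$R^++R^-\ge\tfrac74(\eta/\kappa)^{1/3}\Delta^{4/3}T^{2/3}-2\eta(\epsilon T+\Psi+1).$$
If $\epsilon=0$, fix a small $\eta$. If $\epsilon>0$, take $\eta=\Delta^2/(8\sqrt{\kappa\epsilon^3T})$, which makes the right side $\frac58\Delta^2\sqrt{T/(\kappa\epsilon)}-o(1)$. In both cases the rewards lie in $[0,1]$ for large $T$, and one of $R^\pm$ is at least half the sum. ∎

**Lemma 9.** *Suppose that a mixed epoch $t$, followed by $W$ transitions without a reset, forces a penalty in epochs $t,\dots,t+W$. Then condition 1 holds with $\kappa=(W+1)(1-p)^{-NW}$.*

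*Proof.* Future resets are independent of the past. For $t\le T-W$, the expected penalty in epochs $t,\dots,t+W$ is thus at least $(1-p)^{NW}\Pr(t\text{ is mixed})$. Sum over $t$. Each penalty is counted at most $W+1$ times, and at most $W$ epochs remain. ∎

### D.2 Proof of Theorem 2

Here $N\ge4$, $2k\le N$ and $B\ge k+2$. Each arm will have two modes, and the budget will suit the arms only when all are in the same mode.

**Quotas.** Set $\nu_N^0=N$, and choose $\nu_1^0,\dots,\nu_{N-1}^0\in\{0,\dots,N-1\}$ with sum $(B-1)N$. This is possible because $(B-1)N\le(N-1)^2$. Set $\nu_n^1=\nu_n^0+1$ for $n<N$, and $\nu_N^1=1$.

Both vectors sum to $BN$. No nonempty proper subset of the differences $(1,\dots,1,-(N-1))$ sums to zero. Hence
$$\Big|\sum_n\nu_n^{i_n}-BN\Big|\ge1\qquad\text{whenever }i_1,\dots,i_N\in\{0,1\}\text{ are not all equal}. \tag{8}$$

For $i\in\{0,1\}$, *schedule $i$* is an $N$-periodic sequence of $B$-sets that activates arm $n$ exactly $\nu_n^i$ times per period. To construct it, list each arm $n$ consecutively $\nu_n^i$ times and deal the list cyclically to the $N$ epochs (McNaughton, 1959). Put $g=2N^2$ and $L=gN$. Any $L$ consecutive epochs of schedule $i$ activate arm $n$ exactly $g\nu_n^i$ times.

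**Arms.** The states $\bot$ and $\bot'$ are called *undecided*. In the absence of a reset, an arm moves as follows.

- From $\bot$, it enters mode 1 if idle, and moves to $\bot'$ if active.
- From $\bot'$, it enters mode 0 if active. If idle, it pays a penalty and enters mode 1.
- In mode $i$, it keeps its mode and counts its activations over consecutive windows of $L$ epochs. In the last epoch of a window, it pays a penalty if the count differs from $g\nu_n^i$ by more than $2k$.

This needs at most $2+2L^2=O(N^6)$ states. The marked items are those in mode 1.

**Condition 1.** Suppose epoch $t$ is mixed and neither resets nor penalties follow. Some arm is in mode 1. Some active arm is unmarked, and it must be in mode 0 by epoch $t+2$. By then every arm has a mode.

Let $m=3N^2$, and consider the $mL$ epochs starting at $t+2$. For each arm they consist of $m-1$ complete windows and $L$ other epochs. The number of activations of arm $n$ is therefore within $2km+L$ of $mg\nu_n^{i_n}$, where $i_n$ is its mode. The total number of activations is $mgBN$. By (8),
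$$2mN^2=mg\le N(2km+L)\le mN^2+2N^4,$$
which is false. So Lemma 9 applies with $W=mL+1=6N^5+1$. Since $p\le N^{-12}$, we have $(1-p)^{NW}\ge1/2$, and we may take $\kappa=13N^5$.

**Condition 2.** When no arm is undecided, $\pi^-$ follows schedule 0 and $\pi^+$ follows schedule 1. Otherwise $\pi^-$ activates as many undecided arms as possible. In such epochs $\pi^+$ idles as many undecided arms as possible, giving priority to those at $\bot'$.

Call an arm *wrong* if it is in mode 1 under $\pi^-$, or in mode 0 under $\pi^+$. An undecided arm was reset at the current or previous epoch. The probability of at least $a$ resets in $b$ given epochs is at most $(Nbp)^a$. We ignore the initial state, whose expected total effect is finite.

Creating a wrong arm requires at least $k+2$ resets in two consecutive epochs:

- Under $\pi^-$, it requires at least $B+1$ undecided arms.
- Under $\pi^+$, it requires at least $k+1$ arms at $\bot'$. One epoch earlier these were undecided and active, so $k$ other undecided arms were idle. This makes $2k+1\ge k+2$ undecided arms.

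A wrong arm is reset after $1/p$ epochs in expectation. The long-run mean number of wrong arms is therefore at most
$$\omega:=N(2Np)^{k+2}/p=2N^2(2Np)^{k+1}.$$

An arm that is not wrong pays a penalty only if there were at least $k+1$ resets in the last $L+1$ epochs. Indeed, a penalty at $\bot'$ requires more than $k$ undecided arms at the current or previous epoch. A window penalty requires more than $2k$ departures from the schedule, and each reset causes at most two.

The penalty rate of either policy is thus at most
$$\omega+N\big(N(L+1)p\big)^{k+1}\le\epsilon:=2N(3N^4p)^{k+1}.$$
Also $u^-\le\omega$ and $u^+\ge B-\omega-2Np$, so we may take $\Delta=1/2$.

**Conclusion.** For large $T$, Lemma 8 gives
$$\mathcal R(T)\ge\sqrt{\frac{T}{6656\,N^6(3N^4p)^{k+1}}}.$$
Since $N\ge4$ and $k\ge1$, we have $3N^4\le N^5$ and $6656N^6\le N^{13}\le N^{7(k+1)}$. This proves the theorem. ∎

### D.3 Proof of Theorem 3

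Here $N\ge2B-1$. Arms $1,\dots,B$ form the *team*, and arms $B+1,\dots,2B-1$ are *fillers*. The default set $A_{\mathrm{def}}$ consists of arm 1 and the fillers. An arm *deviates* when its action differs from its action under $A_{\mathrm{def}}$. Its *age* is the number of epochs since its last reset, with age 0 at $\bot$.

**Timetables.** We use a Sidon set, in the manner of Erdős and Turán (1941). Put $e_i=2(4Bi^2+i)$ for $1\le i\le2B-2$. The sum $e_i+e_{i'}$ determines $i+i'$ and $i^2+i'^2$, and hence $\{i,i'\}$. So each nonzero difference of these even numbers occurs only once. Define
$$E_n=\{e_{2n-3},e_{2n-2}\}\ \ (2\le n\le B),\qquad E_1=\bigcup_{n=2}^BE_n,\qquad E_n=\emptyset\ \ (n>B).$$
Then
$$E_n+z\subseteq E_1\ \text{ implies }\ z=0\qquad(2\le n\le B). \tag{9}$$
Note that $\min E_1>5$, and let $W=\max E_1=O(B^3)$.

**Arms.** A team arm is at its *gate* if it has age 2 and deviated at ages 0 and 1. The gates are the marked items. An arm *enters* if it is active at its gate.

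Actions at ages 0, 1 and 2 are unrestricted. An action sequence is *legal* if the set of later ages at which the arm deviates equals

- $E_n$, if the arm entered;
- $(E_n-z)\cap[3,\infty)$ for some integer $z\ge3$, if it did not.

The state records the actions since the last reset, for as long as they form a prefix of a legal sequence. An action that breaks this property is penalized and leads to a state called *old*. Completing age $W$ legally leads there without a penalty. An old arm stays old until it is reset, and pays a penalty whenever it deviates.

There are $O(W)$ legal sequences, so $O(W^2)=O(N^6)$ states suffice.

**Condition 1.** Relabel a mixed epoch as epoch 2. The set $G$ of arms that enter at this epoch is a nonempty proper subset of the team. Suppose no reset follows and no penalty is paid through epoch $W+2$.

Let $\tau_n\le2$ be the time of the last reset of arm $n$. Let $D_n$ be the set of epochs in $[5,W+2]$ at which it deviates. All ages are at least 3 in this range, and they reach at least $W$ by its end. So arms outside the team do not deviate, and each team arm has
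$$D_n=(E_n-z_n)\cap[5,\infty),\qquad\text{where } z_n=0\text{ if and only if }n\in G.$$
To see this, consider three cases.

- For an arm that is already old at epoch 2, take $z_n$ large.
- For another arm whose current sequence includes an entry, take $z_n=-\tau_n$. This vanishes exactly when the entry occurs at epoch 2.
- For any remaining arm, take $z_n=z-\tau_n\ge1$.

Exactly $B$ arms are active at each epoch, so $D_1$ is the disjoint union of $D_2,\dots,D_B$. If $G$ contains some $n\ge2$, then $E_n+z_1\subseteq E_1$, and (9) gives $z_1=0$. Thus $1\in G$ in every case.

Now $D_1=E_1$ has $2(B-1)$ elements, so each of $D_2,\dots,D_B$ has two. Hence $E_n-z_n\subseteq E_1$, and (9) gives $z_n=0$ for every $2\le n\le B$. This makes $G$ the whole team, a contradiction. Lemma 9 therefore gives condition 1.

**Condition 2.** The policy $\pi^-$ always plays $A_{\mathrm{def}}$. It pays no penalty, and $u^-=0$.

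The policy $\pi^+$ plays $A_{\mathrm{def}}$ outside *rounds*. Whenever all $N$ arms are at $\bot$, it abandons any current round and starts a new one. Number the epochs of a round from 0.

- At epoch 0, activate $\{2,\dots,B+1\}$, so that every team arm deviates.
- At epoch 1, repeat this action if no team arm has just been reset. Otherwise end the round and play $A_{\mathrm{def}}$.
- At epoch 2, activate the team if all its arms are at their gates. Otherwise some team arm has just been reset. Activate that arm and the $B-1$ fillers, and end the round.
- At epochs $t=3,\dots,W$, play $A_{\mathrm{def}}$, except that arm $n\ge2$ replaces arm 1 when $t\in E_n$.

This policy never pays a penalty. During epochs 0–2 every arm has age at most 2. If the round ends early, no arm enters, and no arm deviates after epoch 2. If the team enters, each team arm follows its timetable until it is reset.

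A team arm reset at epoch $z\ge3$ then deviates at the nonnegative ages in $E_n-z$. These ages are never consecutive, so the arm does not reach its gate, and its sequence is legal. A new round starts only after all arms are reset, so rounds do not interfere with one another.

At any epoch, a round in which the team enters begins with probability at least $p^N(1-p)^{2B}$. Thus condition 2 holds with $\epsilon=0$ and $\Delta=p^N(1-p)^{2B}$. Lemma 8 completes the proof. ∎
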